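# The Limits of Data-Driven Trajectory Smoothing with Partial Traces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chazal, Chen, Guibas, Jiang and Sommer showed that smoothing a trajectory against $N$ synchronized traces can divide its variance by $N$. We determine how much of this gain survives when the traces are partial and start at unknown Poisson times. For paths that advance in a fixed direction with bounded speed and sufficiently small acceleration, we find the minimax squared error up to constants, for every distribution of trace lengths. The answer is governed by a random walk whose steps are the time lags within a trace. With a long query and acceleration bound $N^{-1/2}$, the rate $1/N$ is attainable exactly when this walk is transient. For traces of $m$ samples, the error is instead of order $1/(m\sqrt N)$ over an explicit range of parameters, and in part of that range we nearly determine the constant. The lower bounds hold even on a known straight road.

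**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Nonparametric statistics

**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

**Motivation.** A database of GPS traces should make it easier to denoise one more trace. Chazal et al. [6] made this precise by averaging nearest neighbors in delay coordinates. For synchronized traces and a sufficiently long window, their Proposition 4.4 gives a variance reduction by the number $N$ of relevant traces. For unsynchronized traces they prove an alignment guarantee, but give no rate for the error.

Their model has a further feature: the traces are partial, and none of them need cover the query. We show that the two features together create a limit that applies to every algorithm.

The cause is a slow change of speed. Suppose the vehicle runs ahead of schedule and then behind it, with period $P$. To a trace of $m\ll P$ samples this looks almost like a different start time, and only a fraction $m/P$ of the disturbance is visible. Per unit of time, the database therefore holds about $Nm^2/P^2$ times as much information about the disturbance as the query does. Beyond $P=m\sqrt N$ it adds almost nothing.

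**Input and Output.** As in [6], there is a hidden path, a database of traces and a query trajectory, all observed with independent bounded noise. We take the start times of the traces to be Poisson, with $N$ traces covering a typical point. The query has $2L+1$ samples, and the output is an estimate of its true middle position. The path advances in a fixed direction with bounded speed, and its acceleration is at most $a$.

**Algorithmic Framework.** To show that our lower bound is the true limit, we give an algorithm that matches it. The algorithm places landmarks along the path at all dyadic scales and estimates when the query passes them. It never aligns two traces. Instead, it counts the samples that a trace takes between landmarks, which estimates a travel time without bias.

**Analysis.** We prove four results.

1. If all traces have $m$ samples and $a\ge(m\sqrt N)^{-5/2}$, every algorithm has worst-case squared error at least a constant times $1/(m\sqrt N)$. This holds for queries of any length, and it rules out the factor $N$ whenever $m=o(\sqrt N)$ (Corollary 5.1).
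2. For arbitrary trace lengths, one integral gives the minimax error up to constants, provided $a$ is below an explicit threshold. That threshold is at least of order $N^{-1/2}$ (Theorem 4.6).
3. Fix the distribution of lengths, and let $a=N^{-1/2}$ and $L\ge N$. The error is $O(1/N)$ if and only if an associated random walk is transient. Power-law lengths produce every exponent between $1/2$ and $1$ (Theorem 5.2).
4. Let all traces have $m\le N^{1/7}$ samples, let $L\ge N$, and let $(m\sqrt N)^{-5/2}\ll a\ll(m\sqrt N)^{-1/2}$. Then we determine the leading constant of the speed-normalized error, up to a factor that tends to $1$ as the noise bound grows. The factor is $1.012$ for noise bounded by five standard deviations (Theorem 4.7).

**Related Work.** The closest statistical work concerns randomly shifted curves. Bigot and Gadat [3] treat the problem as deconvolution. Bigot and Gendre [4] obtain the upper bound $n^{-1}+(nJ)^{-2s/(2s+1)}$ for $J$ curves of smoothness $s$ with $n$ samples each, when $J$ is a small power of $n$. There, and in multi-reference alignment [1], each observation covers the whole signal, so the obstruction studied here is absent. Work on recovering curves and supports from noisy points [5, 10, 15] targets the underlying curve, not the position of a long query on it.

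The link between estimation and electrical networks is known for linear measurements on a given graph. Barooah and Hespanha [2] identify the optimal covariance with an effective resistance, and Rossi, Frasca and Fagnani [17] include absolute measurements. Our formula has the same form. In our problem, however, no graph is given: the samples fall at unknown real times, and the path is an unknown nonlinear function. The loss of slow variation when short records are spliced is known in tree-ring research as the "segment length curse" [8]. We know of no earlier minimax rate for smoothing with partial traces.

We borrow several standard ideas: the hardest one-dimensional subproblem [9], the van Trees inequality [11], and the estimation of durations by counting, as in systematic sampling [12] and Little's law [14].

## 2. PRELIMINARIES

Fix a dimension $D\ge1$, speeds $0<v_0\le v<V$, and noise parameters $\sigma>0$ and $M\ge3\sigma$. Unless stated otherwise, the constants $c,C$ and those hidden in $O(\cdot)$ and $\asymp$ depend only on these parameters. The model has four parts.

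1. The *path* is a $C^2$ curve $f:\mathbb R\to\mathbb R^D$ with $v\le\|f'\|\le V$ and $\|f''\|\le a$, where $0<a\le1$. Its first coordinate satisfies $f_1'\ge v_0$. Such monotonicity is the sufficient condition suggested after Lemma 4.2 of [6].
2. All *errors* are independent copies of a vector $\epsilon$ of unknown law, with $\mathbb E\epsilon=0$, $\mathbb E\|\epsilon\|^2\le\sigma^2$ and $\|\epsilon\|\le M$.
3. A *trace* of length $m\ge2$ is $Y_k=f(\alpha+k)+\epsilon_k$, $1\le k\le m$. The start time $\alpha$ is not observed. For each $m$, the start times form an independent Poisson process on $\mathbb R$ of known intensity $\rho_m$. The *coverage* is $N=\sum_m m\rho_m$, and we assume $1\le N<\infty$.
4. The *query* is $g_k=f(k)+\eta_k$ for $|k|\le L$, where $L\ge1$. Using integer times here is only a normalization, since $f$ may be shifted in time.

An algorithm outputs $\breve g_0$. The minimax error is
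$$\mathrm{Err}=\inf_{\breve g_0}\ \sup_{f,\ \text{noise law}}\ \mathbb E\|\breve g_0-f(0)\|^2 .$$

Let $\mathbf m$ be the length of the trace containing a typical sample, so that $\mathbb P(\mathbf m=m)=m\rho_m/N$. The *lag walk* on $\mathbb Z$ has steps $k-l$, where $k$ and $l$ are independent and uniform on $\{1,\dots,\mathbf m\}$. The characteristic function of a step is
$$\varphi=\mathbb E\,\varphi_{\mathbf m},\qquad \varphi_m(\xi)=\Big(\frac{\sin(m\xi/2)}{m\sin(\xi/2)}\Big)^2 .$$
For $0\le\xi\le\pi$ we have
$$c\min\{1,m^2\xi^2\}\le1-\varphi_m(\xi)\le\min\{1,(m^2-1)\xi^2/12\}.\tag{1}$$
Indeed, $1-\varphi_m(\xi)=\mathbb E[1-\cos((k-l)\xi)]$ and $\mathbb E(k-l)^2=(m^2-1)/6$, which gives the upper bound. For the lower bound, use $1-\cos x\ge x^2/10$ on $[0,4]$ when $m\xi\le4$, and $\varphi_m\le(\pi/4)^2$ otherwise.

Our rates are expressed through
$$R(\Omega)=\frac1\pi\int_0^\Omega\frac{d\xi}{1+N(1-\varphi(\xi))}.$$
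Expanding the integrand as a geometric series shows that $(N+1)R(\pi)$ is the expected number of visits to the origin by a lag walk killed with probability $1/(N+1)$ at each step.

We use three standard facts about a Poisson process of intensity $\mu$ [13, 16]:

- The sum of a function $F$ over its points has mean $\int F\,d\mu$ and variance $\int F^2d\mu$.
- If $|F|\le C$, this sum deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2\int F^2d\mu+Cx))$.
- Write $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$. The laws of Poisson processes with intensities $\mu,\mu'$ satisfy $d_H\le\|\sqrt{d\mu}-\sqrt{d\mu'}\|_2$.

The last fact extends from finite to $\sigma$-finite intensities because $d_H^2$ is subadditive over independent components.

## 3. ALGORITHMIC FRAMEWORK

The vectors $e_1$ and $e_1+\frac{v_0}{2V}e_d$, $2\le d\le D$, form a basis. The path advances along each of them at speed at least $v_0/2$, so we can smooth these $D$ projections separately. After rescaling and enlarging the constants, we may assume that $f$ is scalar, $1\le f'\le V$, $|f''|\le Ca$ and $M\ge1$.

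If $L<4M$, we output $g_0$. Otherwise we place the origin at $g_0$, so that $|f(0)|\le M$. The analysis is conditional on $\eta_0$. Let $B$ be the largest integer with $2^B\le L-2M$.

A *test function* is a continuous function $\phi$ with finitely many linear pieces that is constant on each side of $[0,2^B]$. Put
$$T[\phi]=\int_{-L}^L\mathbb E\,\phi(f(t)+\epsilon)\,dt,\qquad X[\phi]=\sum_{|k|\le L}{}''\ \phi(g_k),$$
where the double prime gives the two end terms weight $1/2$. Thus $X[\phi]$ is the query's own estimate of $T[\phi]$. The framework has three steps.

1. *Placing Landmarks:* Let $G_j(x)=\min\{1,\max\{0,x/2^j\}\}$. The number $\tau_j=L-T[G_j]$ is the mean time at which the path passes the landmark $[0,2^j]$. The difference $\Lambda_j=G_j-G_{j+1}$ is a tent on $[0,2^{j+1}]$, and $T[\Lambda_j]=\tau_{j+1}-\tau_j$.

2. *Moving Towards the Traces:* Call a length $m$ *long* if $m\ge16M$, and *short* otherwise. For long $m$, define $i=i(m)$ by $m/16<2^i\le m/8$, and put $\mu_m=\rho_m|\mathbb Z\cap(m/4,m/2]|$. For short $m$, put $i(m)=0$ and $\mu_m=\rho_m$. In both cases $2^{i(m)}\asymp m$ and $\mu_m\asymp m\rho_m$. For $j\ge0$, define
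$$\omega_{mj}=\min\{1,4^{i(m)-j}\},\qquad K_j=\sum_m\mu_m\omega_{mj},\qquad c_j=\frac1{1+K_j}.$$
The weight $c_j$ is our trust in the query at scale $2^j$. It is nondecreasing in $j$.

   To estimate $\tau_b$, where $0\le b\le B$, we assign to traces of length $m$ the function
$$\phi_m=\sum_{b\le j<B}\omega_{mj}c_j\Lambda_j=\phi_{m0}+\psi_m .$$
Here $\phi_{m0}$ collects the terms with $j<i$, and $\psi_m$ collects the rest. Since $\psi_m$ is linear between multiples of $2^i$, it is the sum over $l\ge1$ of the tents
$$\phi_{ml}(x)=\psi_m(l2^i)\,(1-|x/2^i-l|)_+ .$$
For $l\ge0$, the function $\phi_{ml}$ is supported in $[x_l,x_l+2^{i+1}]$, where $x_l=\max\{l-1,0\}2^i$.

   A long trace is *centered at* $x$ if its first sample exceeding $x$ has index in $(m/4,m/2]$. With $Y$ ranging over the traces of length $m$, put
$$U_m=\sum_{l\ge0}\ \sum_{Y\text{ centered at }x_l}\Big(\sum_{k=1}^m\phi_{ml}(Y_k)-X[\phi_{ml}]\Big)\qquad(m\text{ long}),$$
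$$U_m=\sum_Y\phi_m(Y_1)-\rho_mX[\phi_m]\qquad(m\text{ short}).$$
The estimate of $\tau_b$ is $\hat\tau_b=L-X[G_b]-\sum_mU_m$.

3. *Recovering the Point:* We extrapolate from two landmarks to time $0$. Clip $\hat\tau_{b+1}-2\hat\tau_b$ to $[-M,M]$, clip $2^{1-b}(\hat\tau_{b+1}-\hat\tau_b)$ to $[1/V,1]$, and divide the first number by the second.

> **Algorithm 1** Landmark Smoothing
>
> **Input:** Traces, a query, and a scale $0\le b<B$.
> **Output:** Smoothed point $\breve g_0$.
> 1: Place the origin at $g_0$ and form the landmarks.
> 2: Compute $\hat\tau_b$ and $\hat\tau_{b+1}$.
> 3: Return the ratio described in Step 3.

## 4. ANALYSIS

### 4.1 A Lower Bound for All Algorithms

We use the following form of the van Trees inequality [11]. We include a proof because the database is infinite and the noise has bounded support.

**Lemma 4.1.** *Suppose $d_H(P_\theta,P_{\theta'})\le\frac12\sqrt I\,|\theta-\theta'|$ for all $\theta,\theta'\in[-\Theta,\Theta]$. Then every estimator satisfies*
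$$\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2\ge(\sqrt I+\pi/\Theta)^{-2}.$$

*Proof.* We may assume $|\hat\theta|\le\Theta$. Extend the family constantly beyond $\pm\Theta$. By continuity, it has jointly measurable densities $p_\theta$ with respect to one measure.

Let $\chi(\theta)=\Theta^{-1/2}\cos(\pi\theta/2\Theta)$ on $[-\Theta,\Theta]$, and let $\chi=0$ elsewhere. Then $\|\chi\|_2=1$ and $\|\chi'\|_2=\pi/2\Theta$. Put $r_t(\theta,x)=\chi(\theta+t)\sqrt{p_{\theta+t}(x)}$ and $e=\hat\theta(x)-\theta$. For $t>0$, with norms taken over $(\theta,x)$,
$$\|r_t-r_0\|_2\le\tfrac t2(\sqrt I+\pi/\Theta),\qquad\|er_t\|_2\le\|er_0\|_2+t.$$
A change of variable and the Cauchy–Schwarz inequality give
$$t=\iint e\,(r_t^2-r_0^2)\le\|r_t-r_0\|_2\,(2\|er_0\|_2+t).$$
Divide by $t$ and let $t\to0$. The claim follows because $\|er_0\|_2^2$ is an average of the risks. □

Our hard instances have noise along $e_1$, with density
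$$q(x)\propto(1-x^2/M^2)_+^p,\qquad p=(M^2/\sigma^2-3)/2\ge3.$$
The function $\sqrt q$ is $C^1$. Beta integrals show that the variance is $M^2/(2p+3)=\sigma^2$ and that the Fisher information is
$$J=\frac{p(2p+1)}{(p-1)M^2}=\frac\kappa{\sigma^2},\qquad\text{where}\quad\kappa=1+\frac{6\sigma^4}{M^2(M^2-5\sigma^2)}.$$
With $\rho=\sum_m\rho_m$, define
$$A(\xi)=1+N(1-\varphi(\xi))+\frac{\rho\sigma^2\xi^2}{v^2},\qquad\tilde R(\Omega)=\frac1\pi\int_0^\Omega\frac{d\xi}{A(\xi)}.$$
The last term of $A$ accounts for the information carried by the density of traces along the road. By (1), $\tilde R(\Omega)\asymp R(\Omega)$ for $\Omega\le1$.

**Theorem 4.2.** *Let $0<\Omega\le1$ and $0<\varepsilon\le\min\{1/20,(V-v)/2v\}$. Then $\mathrm{Err}\ge1/(J(2L+1))$, and*
$$\mathrm{Err}^{-1/2}\le(1+\varepsilon)\sqrt{J/\tilde R(\Omega)}+\pi\max\Big\{\frac{\Omega^2}a,\frac\Omega{\varepsilon v}\Big\}.$$
*Both bounds hold even if the noise law is known and the path runs along a known line with speed in $[v,(1+2\varepsilon)v]$.*

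*Proof.* For the first bound, take $f_\theta(t)=(vt+\theta)e_1$. The law of the database does not depend on $\theta$. Apply Lemma 4.1 with $I=J(2L+1)$ and let $\Theta\to\infty$.

For the second bound, put $w=(1+\varepsilon)v$ and $\Theta=\min\{a/\Omega^2,\varepsilon v/\Omega\}$. For $|\theta|\le\Theta$, let
$$f_\theta(t)=(wt+\theta u(t))e_1,\qquad u(t)=\frac1{2\pi\tilde R(\Omega)}\int_{-\Omega}^\Omega\frac{e^{i\xi t}}{A(\xi)}\,d\xi .$$
Then $u(0)=1$, $|u|\le1$, $|u'|\le\Omega$ and $|u''|\le\Omega^2$. So each $f_\theta$ is admissible, has speed in the stated range, and satisfies $f_\theta(0)=\theta e_1$.

We give the algorithm extra information about the start times. For a trace of length $m$, write
$$\bar u(\alpha)=\frac1m\sum_{k=1}^mu(\alpha+k),\qquad u_k(\alpha)=u(\alpha+k)-\bar u(\alpha),$$
and reveal its *apparent start time* $\beta=\alpha+\theta\bar u(\alpha)/w$. Put $\nu=w+\theta\bar u'(\alpha)\ge v$. Since $d\beta/d\alpha=\nu/w$, the map $\alpha\mapsto\beta$ is a diffeomorphism of $\mathbb R$. The pairs $(\beta,Y)$ form a Poisson process with intensity
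$$\lambda_\theta(\beta,y)=\frac{\rho_mw}{\nu}\prod_{k=1}^mq\big(y_k-w(\beta+k)-\theta u_k(\alpha)\big),$$
where $\alpha$ is regarded as a function of $\beta$ and $\theta$.

Let a dot denote $\partial/\partial\theta$ at fixed $\beta$. Then
$$\dot\alpha=-\bar u/\nu,\qquad|\theta\dot\alpha|\le\varepsilon/\Omega,\qquad\dot\nu=\bar u'+\theta\dot\alpha\bar u''.$$
Differentiate $\sqrt{\lambda_\theta}$, square, and integrate over $y$. The cross terms vanish because the scores of $q$ have mean zero. Changing variables back to $\alpha$ gives
$$4\big\|\partial_\theta\sqrt{\lambda_\theta}\big\|_2^2=\rho_m\int\Big[\frac{\dot\nu^2}{\nu^2}+J\sum_k(u_k+\theta\dot\alpha u_k')^2\Big]d\alpha .$$

The functions $u_k$ and $\bar u'$ have spectrum in $[-\Omega,\Omega]$, so differentiation multiplies their $L^2$ norms by at most $\Omega$. Also $\|\bar u'\|_2\le\|u'\|_2$. The last display is therefore at most
$$(1+\varepsilon)^2\rho_m\Big[\frac{\|u'\|_2^2}{v^2}+J\sum_k\|u_k\|_2^2\Big].$$
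By Plancherel's theorem,
$$\sum_k\|u_k\|_2^2=m(\|u\|_2^2-\|\bar u\|_2^2)=\frac m{2\pi}\int(1-\varphi_m)|\hat u|^2 .$$

The query contributes information at most $J\sum_{k\in\mathbb Z}u(k)^2$. This equals $J\|u\|_2^2$ because $\Omega<\pi$.

Now integrate the derivative bounds in $\theta$, and add the squared Hellinger distances over the query and all lengths. Using $J\sigma^2\ge1$, we find that Lemma 4.1 applies with
$$I=(1+\varepsilon)^2\frac J{2\pi}\int A|\hat u|^2=(1+\varepsilon)^2\frac J{\tilde R(\Omega)}.\qquad\square$$

These paths satisfy the speed hypothesis of Theorem 4.5 in [6], with $S_1=2v^2$ and $S_2=4v^2$, and $v/\sigma$ may be arbitrarily large. So the bound holds in the setting where nearest neighbors align the traces well.

The first bound also applies to Algorithm 1 of [6]. With delay parameter $n\ge1$, that algorithm reads only query samples within $2n$ steps of the target. Its worst-case error in our model thus stays above $c/n$, however large the database is.

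### 4.2 Smoothing Curves Using Landmarks

We return to the scalar setting of Section 3. For a test function $\phi$, put
$$\mathcal E(\phi)=\|\phi'\|_2^2+\mathrm{TV}(\phi')^2+a^2\|\phi'\|_1^2,$$
where TV denotes total variation. If $\phi$ has compact support, let $Z_\theta[\phi]=\sum_{k\in\mathbb Z}\phi(f(\theta+k)+\epsilon_k)$. By the choice of $B$, the integral defining $T[\phi]$ may then be extended to $\mathbb R$. Hence
$$\int_0^1\mathbb EZ_\theta[\phi]\,d\theta=T[\phi].\tag{2}$$

**Lemma 4.3.** *Every test function satisfies $\mathbb E(X[\phi]-T[\phi])^2\le C\mathcal E(\phi)$. If $\phi$ has compact support, the same bound holds with $Z_\theta[\phi]$ in place of $X[\phi]$, for every $\theta$.*

*Proof.* We have $\operatorname{Var}\phi(x+\epsilon)\le M\int_{x-M}^{x+M}\phi'^2$. The true sample positions are at least $1$ apart, so the variances sum to at most $C\|\phi'\|_2^2$.

For the bias, fix $e$ and let $F(t)=\phi(f(t)+e)$. The trapezoidal rule with unit steps integrates $F$ with error at most
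$$\mathrm{TV}(F')\le V\,\mathrm{TV}(\phi')+Ca\|\phi'\|_1 .$$
Average this over the noise value $e$. Finally, conditioning on $\eta_0$ changes one term by at most $2M\sup|\phi'|\le2M\,\mathrm{TV}(\phi')$. □

Choosing traces by their noisy positions could create a bias, which would accumulate over many landmarks. The next lemma shows that our choice creates none.

**Lemma 4.4.** *Let $m$ be long, and let $\phi$ be a test function supported in $[x,x+2^{i(m)+1}]$. For every locally bounded measurable $F$,*
$$\mathbb E\sum_{Y\text{ centered at }x}F\Big(\sum_{k=1}^m\phi(Y_k)\Big)=\mu_m\int_0^1\mathbb EF(Z_\theta[\phi])\,d\theta .$$

*Proof.* Extend each trace to all $k\in\mathbb Z$ with fresh noise, and let $k^*$ be the first integer with $Y_k>x$. For $k'\ge k$ we have $Y_{k'}\ge Y_k+(k'-k)-2M$.

If $k^*\le0$, then $Y_k>x$ at $k=\lceil2M\rceil\le m/4$, so the trace is not centered at $x$. It follows that the trace is centered exactly when $k^*\in(m/4,m/2]$. In that case $Y_k\le x$ for $k\le0$, and $Y_k>x+m/4\ge x+2^{i+1}$ for $k>m$. So the observed sum equals the sum over $\mathbb Z$.

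Write $\alpha=n+\theta$ with $n\in\mathbb Z$ and $\theta\in[0,1)$. Couple the extended traces for different $n$ by shifting their indices. Raising $n$ by one lowers $k^*$ by one and leaves the full sum unchanged. For each $\theta$ and each realization of the noise, exactly $|\mathbb Z\cap(m/4,m/2]|$ values of $n$ therefore give a centered trace. The Poisson mean formula finishes the proof. □

**Lemma 4.5.** *For $0\le b\le B$,*
$$\mathbb E(\hat\tau_b-\tau_b)^2\le C\Big(\frac1L+a^2+\sum_{j\ge b}c_j2^{-j}\Big).$$

*Proof.* See Appendix A. □

We can now match the lower bound. The constants below do not depend on the trace lengths.

**Theorem 4.6.** *For every $0<\Omega\le1$,*
$$c\Big(\frac1L+\min\Big\{\frac{a^2}{\Omega^4},R(\Omega)\Big\}\Big)\le\mathrm{Err}\le C\Big(\frac1L+\frac{a^2}{\Omega^4}+R(\Omega)\Big).$$
*In particular, if $a^2\le R(1)$, then*
$$\mathrm{Err}\asymp\frac1L+R(\Omega_*),\qquad\text{where }\ \Omega_*^4R(\Omega_*)=a^2 .$$

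*Proof.* The lower bound is Theorem 4.2 with a fixed $\varepsilon$, since $\tilde R(\Omega)\asymp R(\Omega)\le1$.

For the upper bound, write $G_b(y)=2^{-b}\int_0^{2^b}\mathbf 1\{y>x\}\,dx$. Taylor's formula for $f^{-1}$ and $\mathbb E\epsilon=0$ give
$$\tau_b=2^{-b}\int_0^{2^b}\mathbb Ef^{-1}(x-\epsilon)\,dx=\frac{2^{b-1}-f(0)}{f'(0)}+O(a4^b).$$
Consequently,
$$\tau_{b+1}-2\tau_b=\frac{f(0)}{f'(0)}+O(a4^b),\qquad2^{1-b}(\tau_{b+1}-\tau_b)=\frac1{f'(0)}+O(a2^b).$$
The two main terms lie in the clipping intervals, and division is Lipschitz on the product of these intervals. By Lemma 4.5, Algorithm 1 has error at most
$$C\Big(\frac1L+a^216^b+\sum_{j\ge b}c_j2^{-j}\Big).$$

For $\xi\le2^{-j}$, inequality (1) gives $N(1-\varphi(\xi))\le CK_j$. So the sum is at most $CR(2^{-b})$. Choose $b$ with $2^{-b}\le\Omega<2^{1-b}$. If this gives $b\ge B$, use $b=B-1$ instead, for which the sum is $O(1/L)$.

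Finally, $\Omega^4R(\Omega)$ increases continuously from $0$ to $R(1)$, so $\Omega_*$ exists. □

Since $R(1)\ge1/(2\pi N)$, the two bounds match for every database once $a^2\le1/(2\pi N)$. Short traces allow larger $a$.

### 4.3 Connection with Moving Average

Section 4.2 of [6] studies the moving average with kernel $\frac{\sqrt\lambda}2e^{-\sqrt\lambda|t|}$, whose variance for unit noise is $\sqrt\lambda/4$. It is unbiased at constant speed. If the speed profile were known, one could remove the bias in general and use an arbitrarily long window. It is natural to ask how long a window the database can support.

Suppose that all traces have length $m$, and define
$$\ell=\sqrt{N\Big(\frac{m^2-1}{12}+\frac{\sigma^2}{mv^2}\Big)}\ \asymp\ m\sqrt N .$$
The answer is $\lambda=1/\ell^2$.

**Theorem 4.7.** *Let $N\to\infty$, with $m$, $a$ and $L$ allowed to depend on $N$.*

*(a) If $a\ell^{5/2}\to\infty$, then*
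$$\mathrm{Err}\ge(1-o(1))\frac{\sigma^2}{2\kappa\ell}.$$
*This holds already for paths of speed $(1+o(1))v$.*

*(b) If $a\ell^{1/2}\to0$, $m\le N^{1/7}$ and $L\ge N$, there is an algorithm such that, uniformly over paths and noise laws,*
$$\mathbb E\|\breve g_0-f(0)\|^2\le(1+o(1))\frac{\|f'(0)\|^2}{v^2}\cdot\frac{\sigma^2}{2\ell}.$$

*Proof.* By (1), $A(\xi)\le1+\ell^2\xi^2$. Hence $\tilde R(K/\ell)\ge\arctan(K)/(\pi\ell)$. Apply Theorem 4.2 with $\varepsilon=\ell^{-1/4}$ and $\Omega=K/\ell$. Let $K\to\infty$ slowly enough that $K\le\ell^{1/4}$ and $K^2=o(a\ell^{5/2})$. The maximum in that theorem is then $o(\sqrt\ell)$, which proves (a). For (b), see Appendix B. □

When both parts apply, normalize the squared error by $v^2/\|f'(0)\|^2$. The minimax value then lies asymptotically between $\sigma^2/(2\kappa\ell)$ and $\sigma^2/(2\ell)$. We have $\kappa=1.012$ at $M=5\sigma$, and $\kappa\to1$ as $M/\sigma\to\infty$.

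For speeds well above the noise level, the best variance reduction in this range is thus about
$$2\ell\approx\sqrt{N(m^2-1)/3}.$$
In the bound of part (b), half of the error is the moving-average variance $\sigma^2\sqrt\lambda/4$ computed in [6]. The other half is the cost of learning the speed profile from partial traces.

## 5. VARIATIONS IN THE TRACE LENGTHS

### 5.1 Traces of One Length

**Corollary 5.1.** *Suppose all traces have length $m$. For every $a\le1$,*
$$\mathrm{Err}\ge c\min\Big\{a^{2/5},\frac1{m\sqrt N}\Big\}.$$
*If also $a^2\le1/(m\sqrt N)+1/N$, then*
$$\mathrm{Err}\asymp\frac1L+\min\Big\{a^{2/5},\frac1{m\sqrt N}\Big\}+\frac{a^{2/5}}{N^{4/5}} .$$

*Proof.* By (1), $R(\Omega)\asymp\min\{\Omega,1/(m\sqrt N)\}+\Omega/N$. We apply Theorem 4.6 at two values of $\Omega$.

The choice $\Omega=a^{2/5}$ gives the first claim, and also the upper bound $C(1/L+a^{2/5})$.

Next take $\Omega=\min\{1,(a^2N)^{1/5}\}$. If $a^2N\le1$, then $a^2\Omega^{-4}=\Omega/N=a^{2/5}N^{-4/5}$. Otherwise $\Omega=1$ and $1/N\le a^{2/5}N^{-4/5}\le a^2\le CR(1)$. In both cases,
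$$c\,\frac{a^{2/5}}{N^{4/5}}\le\mathrm{Err}\le C\Big(\frac1L+\frac1{m\sqrt N}+\frac{a^{2/5}}{N^{4/5}}\Big).$$
Combining these bounds proves the second claim. □

The term $a^{2/5}$ is the classical rate for smoothing a long query by itself [18]. As long as $m\sqrt N\le a^{-2/5}$, the database improves on it by at most a constant factor.

### 5.2 Traces of Many Lengths

A few very long traces can do the work of many short ones. To see when they restore the factor $N$, we take $a=N^{-1/2}$. At this acceleration, the path bends between consecutive samples on the scale of the standard error of $N$ synchronized traces.

**Theorem 5.2.** *Fix the law of $\mathbf m$, on which the constants may now depend. Let $N\to\infty$, with $a=N^{-1/2}$ and $L\ge N$.*

*If the lag walk is transient, then $\mathrm{Err}\asymp1/N$. If it is recurrent, then $N\cdot\mathrm{Err}\to\infty$. The walk is recurrent whenever $\mathbb E\mathbf m<\infty$.*

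*If $\mathbb P(\mathbf m\ge x)\asymp x^{-\gamma}$ for $x\ge2$, the error has the following order.*

| Tail exponent | $0<\gamma<1$ | $\gamma=1$ | $1<\gamma<2$ | $\gamma=2$ | $\gamma>2$ |
|---|---|---|---|---|---|
| $\mathrm{Err}$ | $N^{-1}$ | $N^{-1}\log N$ | $N^{-1/\gamma}$ | $(N\log N)^{-1/2}$ | $N^{-1/2}$ |

*Proof.* Since $0\le\varphi\le1$, the expected number of visits of the walk to the origin is $\frac1\pi\int_0^\pi d\xi/(1-\varphi)$. This is the Chung–Fuchs criterion [7]. By (1), the integral can diverge only at $0$. By monotone convergence,
$$NR(\Omega)\uparrow\frac1\pi\int_0^\Omega\frac{d\xi}{1-\varphi}.$$

In the transient case, apply Theorem 4.6 with $\Omega=1$. In the recurrent case, the same theorem gives $\liminf N\cdot\mathrm{Err}\ge c\Omega^{-4}$ for every fixed $\Omega$, and we let $\Omega\to0$. If $\mathbb E\mathbf m<\infty$, then $1-\varphi(\xi)\le\xi\,\mathbb E\mathbf m$, so the integral diverges.

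For power-law tails, (1) and summation by parts show that on $(0,1]$,
$$1-\varphi(\xi)\asymp\begin{cases}\xi^\gamma&\gamma<2,\\ \xi^2\log(2/\xi)&\gamma=2,\\ \xi^2&\gamma>2.\end{cases}$$
So the walk is transient for $\gamma<1$. For $\gamma\ge1$, integration shows that $R(1)$ and $R(N^{-1/4})$ both have the order in the table. Use $\Omega=1$ for the upper bound and $\Omega=N^{-1/4}$ for the lower bound. □

## 6. CONCLUSION

For slowly accelerating paths and Poisson start times, we have determined up to constants how much a database of partial traces can help. The limit comes from slow drift along the road, and the distribution of trace lengths determines how much of that drift can be learned.

Two questions remain open here. First, for fixed $a$ and $N\to\infty$, our lower bounds remain valid but our upper bounds stop improving at order $a^2$. We make no claim of tightness in that regime. Second, our algorithms use start intensities that are known and constant along the path, and it would be useful to remove this assumption.

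## APPENDIX

## A. PROOF OF LEMMA 4.5

*Proof.* All sums over $j$ are restricted to $b\le j<B$.

**Two estimates for tents.** The derivatives $\Lambda_j'$ are orthogonal Haar functions, with $\|\Lambda_j'\|_2^2=2^{-j-1}$ and $\mathrm{TV}(\Lambda_j')=2^{1-j}$. Since $c_j$ is nondecreasing and $\|G_j'\|_1=1$, summation by parts gives $\|\sum_{j<i}c_j\Lambda_j'\|_1\le2c_i$. Applying Cauchy–Schwarz to the total variation term, we get, for every $i\ge0$,
$$\mathcal E\Big(\sum_{j<i}c_j\Lambda_j\Big)\le C\Big(\sum_{j<i}c_j^22^{-j}+a^2c_i^2\Big).\tag{3}$$

Next, $\int\Lambda_j\Lambda_{j'}\le2^{\min(j,j')}=2^{j/2}2^{j'/2}2^{-|j-j'|/2}$. The last factor has bounded row sums, so $\|\sum y_j\Lambda_j\|_2^2\le C\sum y_j^22^j$ for any coefficients $y_j$. With $i=i(m)$, it follows that
$$\sum_l\psi_m(l2^i)^2\le C2^{-i}\|\psi_m\|_2^2\le C\sum_{j\ge i}8^{i-j}c_j^2 .\tag{4}$$
The first inequality holds because $\psi_m$ is nonnegative and linear between multiples of $2^i$.

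**The conditional mean.** Given the query $g$, we have $\mathbb E[U_m\mid g]=\mu_m(T-X)[\phi_m]$. For long $m$ this follows from Lemma 4.4 and (2). For short $m$ it is the Poisson mean formula.

Since $\sum_m\mu_m\phi_m=\sum_j(1-c_j)\Lambda_j$ and $\sum_j\Lambda_j=G_b-G_B$,
$$\tau_b-\mathbb E[\hat\tau_b\mid g]=(X-T)\Big[G_B+\sum_jc_j\Lambda_j\Big].$$
By Lemma 4.3 and (3), the mean square of this quantity is at most $C(2^{-B}+a^2+\sum_jc_j^22^{-j})$.

**The conditional variance.** Given $g$, the variables $U_m$ are independent.

Let $m$ be long. The samples of one trace span a distance of at most $Vm+2M\le C2^i$, so the trace is centered at $x_l$ for at most $C$ values of $l$. The Poisson variance formula, Cauchy–Schwarz, and Lemmas 4.3 and 4.4 give
$$\mathbb E\operatorname{Var}(U_m\mid g)\le C\mu_m\sum_{l\ge0}\int_0^1\mathbb E\big(Z_\theta[\phi_{ml}]-X[\phi_{ml}]\big)^2d\theta\le C\mu_m\sum_{l\ge0}\mathcal E(\phi_{ml}).$$
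For $l\ge1$ we have $\mathcal E(\phi_{ml})\le C(2^{-i}+a^2)\psi_m(l2^i)^2$. Use (3) for $l=0$, and (4) together with $2^{-i}8^{i-j}=4^{i-j}2^{-j}$ for the other terms. This yields
$$\mathbb E\operatorname{Var}(U_m\mid g)\le C\mu_m\Big(\sum_j\omega_{mj}c_j^22^{-j}+a^2\sum_{r\ge0}8^{-r}c_{i(m)+r}^2\Big).\tag{5}$$

For short $m$, the variance is at most $\rho_m\|\psi_m\|_2^2$, because $f'\ge1$. So (5) again follows from (4).

Now sum (5) over $m$. The first part gives $\sum_jK_jc_j^22^{-j}\le\sum_jc_j2^{-j}$.

For the second part, fix $r$ and put $y_m=4^{-r}\sum_{m'\ge m}\mu_{m'}$. Since $i(m)$ is nondecreasing, $K_{i(m)+r}\ge y_m$. Therefore
$$\sum_m\mu_mc_{i(m)+r}^2\le4^r\sum_m\frac{y_m-y_{m+1}}{(1+y_m)^2}\le4^r\int_0^\infty\frac{dy}{(1+y)^2}=4^r .$$
The second part thus contributes at most $Ca^2\sum_r2^{-r}$. Since $2^B\asymp L$, the lemma follows. □

## B. PROOF OF THEOREM 4.7(b)

*Proof.* We work in $\mathbb R^D$, place the origin at $g_0$, and condition on $\eta_0$. Put
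$$s=\sigma/v,\qquad S=m(m^2-1)/12,\qquad\rho=N/m,\qquad\delta=a+N^{-1/2}\log N .$$
Then $\ell^2=\rho(S+s^2)$, and the hypotheses imply
$$\ell=O(N^{9/14}),\quad m/\ell=O(\delta),\quad\delta^2\ell\to0,\quad\delta^2S\to0,\quad m^2\ell/N\to0.\tag{6}$$

**Local positions and velocities.** Set aside each trace independently with probability $1/\log N$, to form a *pilot* database. The remaining traces are independent of it and have intensity $\rho'=(1-o(1))\rho$.

For integers $|j|\le N^{4/5}$, let slab $j$ be $\{y:j-\frac12\le y_1<j+\frac12\}$, and put $t_j=f_1^{-1}(j)$. Consider all pairs $(Y_k,Y_{k+1})$ in pilot traces with $Y_k$ in slab $j$. Let $p_j$ be the average of $Y_k$ over these pairs, and let $w_j$ be the average of $Y_{k+1}-Y_k$. We claim that, with probability at least $1-N^{-3}$,
$$\|p_j-f(t_j)\|+\|w_j-f'(t_j)\|\le C\delta\quad\text{for all }j.\tag{7}$$

Pairs occur at rate $N'=(m-1)\rho/\log N\asymp N/\log N$ per unit time. Fix the error $\epsilon$ of the first sample, and write $\epsilon_{(1)}$ for its first coordinate. The times at which that sample falls in slab $j$ form an interval with endpoints
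$$t_j+\frac{\pm\frac12-\epsilon_{(1)}}{f_1'(t_j)}+O(a).$$
Integrate over this interval, using $f(t)=f(t_j)+f'(t_j)(t-t_j)+O(a)$ and the fact that the errors have mean zero. The expected number of pairs is $N'(1/f_1'(t_j)+O(a))$. The expected sums of $Y_k-f(t_j)$ and of $Y_{k+1}-Y_k-f'(t_j)$ are both $O(N'a)$.

Each trace contributes $O(1)$ bounded terms to these three sums. By the Poisson tail bound, their deviations are $O(\sqrt{N'\log N})$ except with probability $N^{-5}$. A union bound over $j$ proves (7). From now on we fix a pilot satisfying (7).

**A clock.** Define numbers $r_j$ by $r_0=0$ and $r_{j+1}-r_j=1/(e_1\cdot w_j)$. For $y$ in slab $j$, put
$$z(y)=r_j+\frac{w_j\cdot(y-p_j)}{\|w_j\|^2}.$$
Beyond the slabs, put $z(y)=\pm\infty$ according to the sign of $y_1$.

Let $\psi$ interpolate the points $(t_j,r_j)$ linearly, and extend it with slope $1$. By (7), $\psi'=1+O(\delta)$. Also $\psi(t_0)=0$ and $|t_0|\le C$. A sample in slab $j$ is taken at a time within $C$ of $t_j$. So for $|t|\le N^{3/4}$,
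$$z(f(t)+\epsilon)=\psi(t)+\zeta(t)+O(\delta),\qquad\zeta(t)=\frac{f'(t)\cdot\epsilon}{\|f'(t)\|^2}.\tag{8}$$
The variable $\zeta(t)$ is bounded, has mean zero, and has variance at most $s^2$. The clock may drift far from true time, but the estimator will cancel that drift.

**The estimator.** Let $h(x)=e^{-|x|/\ell}/(2\ell)$, and let $H$ be its distribution function. Put $W=\mathbf 1_{(0,\infty]}-H$ and $Q=-\ell^2h$. Then $Q'=W$ away from $0$, and
$$\int h^2=\frac1{4\ell},\qquad\int W^2=\frac\ell4 .$$
Let $\beta_k=(k-\frac{m+1}2)/(S+s^2)$. These weights satisfy
$$\sum_k\beta_k=0,\quad\sum_kk\beta_k=\frac S{S+s^2},\quad\sum_k\beta_k^2=\frac S{(S+s^2)^2},\quad\sum_k|\beta_k|=O(1/m).$$

For each trace $Y$ outside the pilot, put $z_k=z(Y_k)$ and
$$\Psi(Y)=W(z_1)-\sum_{k=1}^m\beta_kQ(z_k).$$
We estimate $t_0$ by
$$\hat t=L-\sum_{|k|\le L}{}''\ H(z(g_k))-\frac1{\rho'}\sum_Y\Psi(Y).$$

For $|t|>N^{3/4}/2$, the clock reading has the sign of $t$ and magnitude at least $N^{3/4}/4$. By (6), $W$, $Q$ and $h$ are then smaller than every power of $1/N$. For $|t|\ge N/2$ they vanish, because the sample lies beyond the slabs. Such samples contribute negligibly to all error terms, so we may use (8) throughout.

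**Bias.** Every sample index has the same time intensity $\rho'$, and $\sum_k\beta_k=0$. Hence the terms involving $Q$ have total mean exactly zero. Write $z(t)=z(f(t)+\epsilon)$ and $\bar H(t)=\mathbb EH(z(t))$. The Poisson mean formula gives
$$\mathbb E\hat t=\Big(L-\int_{-L}^L\mathbb P(z(t)>0)\,dt\Big)+\Big(\int_{-L}^L\bar H-\sum_{|k|\le L}{}''\ \bar H(k)\Big)+O(1/\ell).$$
The last term accounts for the conditioning on $\eta_0$.

By (8), for each fixed $\epsilon$ the set $\{t:z(t)>0\}$ differs from $(t_0-\zeta(t_0),\infty)$ by a set of measure $O(\delta)$. The first bracket is therefore $t_0+O(\delta)$.

Since $|h'|\le h/\ell$ and $1/\ell=O(\delta)$, equation (8) also gives
$$H(z(t))=H(\psi(t))+h(\psi(t))\,(\zeta(t)+O(\delta)).\tag{9}$$
Thus on $[k,k+1]$,
$$\bar H(t)=H(\psi(k))+h(\psi(k))\,(t-k+O(\delta)).$$
The trapezoidal rule is exact for linear functions, and $\sum_kh(\psi(k))=O(1)$. So the second bracket is $O(\delta)$, and $\mathbb E\hat t=t_0+O(\delta)$.

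**Variance.** By (9), the query contributes variance at most
$$(s+C\delta)^2\sum_kh(\psi(k))^2=(1+o(1))\frac{s^2}{4\ell}.$$
The database contributes $\rho'^{-1}\int\mathbb E\Psi^2\,d\alpha$. Consider a trace with start time $\alpha$, and put $x=\psi(\alpha)$. By (8), $z_k=x+k+\zeta_k+O(m\delta)$, where the $\zeta_k$ are independent.

Suppose $|x|\ge C_0m$ for a large constant $C_0$. Then every $z_k$ has the sign of $x$, and (6) gives
$$W(z_1)=W(x)(1+O(\delta)),\qquad Q(z_k)=Q(x)+W(x)\,(k+\zeta_k+O(m\delta)).$$
Consequently,
$$\Psi=W(x)\Big(\frac{s^2}{S+s^2}-\sum_k\beta_k\zeta_k+O(\delta)\Big).$$
Without its error term, the bracket has second moment at most
$$\frac{s^4+s^2S}{(S+s^2)^2}=\frac{s^2}{S+s^2}.$$
The error term is negligible because $\delta^2S\to0$. These traces therefore contribute at most
$$(1+o(1))\,\frac\ell{4\rho}\cdot\frac{s^2}{S+s^2}=(1+o(1))\frac{s^2}{4\ell}.$$

If $|x|<C_0m$, then $\Psi=O(1)$, because $Q$ is Lipschitz, $\sum_k\beta_k=0$ and $\sum_k|\beta_k|=O(1/m)$. These traces contribute $O(m/\rho)=O(m^2/N)=o(1/\ell)$.

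Adding the squared bias and the variances, and using (6), we obtain
$$\mathbb E(\hat t-t_0)^2\le(1+o(1))\frac{s^2}{2\ell}.$$

**The output.** Let $\breve g_0$ be the projection of $p_0-\hat tw_0$ onto the ball of radius $M$ about $g_0$. If any quantity above is undefined, output $g_0$.

The ball contains $f(0)$, and (7) gives $f(0)=p_0-t_0w_0+O(\delta)$. Hence
$$\|\breve g_0-f(0)\|\le(\|f'(0)\|+C\delta)\,|\hat t-t_0|+C\delta .$$
When (7) fails, the error is at most $2M$, which adds $O(N^{-3})$ to the mean square. Since $\delta^2=o(1/\ell)$ and $s=\sigma/v$, the theorem follows. □
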